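# Nonparametric estimation in non-invertible integer-valued GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric inference in the integer-valued GARCH(1,1) model has so far required a contractive link function, so that the hidden intensity can be computed from past counts. We remove this requirement for links that are monotone in the intensity. We show that the intensity is then a function either of the past counts or of the present and future counts, and that an increasing link is always identified. For a class of $\beta$-smooth models in which no forward filter can track the intensity, we construct an estimator that works backwards in time. We prove that the minimax rate under squared loss is exactly $n^{-2\beta/(2\beta+3)}$, so the loss of invertibility costs one derivative. On a larger class, which admits serially independent counts, the minimax rate is exactly $(\log\log n/\log n)^{2\beta}$.

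## 1. Introduction

Series of counts, such as weekly numbers of infections, are often described by Poisson autoregressions. In the INGARCH(1,1) model, the count $Y_t$ is conditionally Poisson with an unobserved intensity $\lambda_t$, and $\lambda_{t+1}=m(\lambda_t,Y_t)$ for a link function $m$. The linear version was studied by Ferland et al. (2006) and Fokianos et al. (2009). Neumann (2011) established absolute regularity for general contractive links.

Wechsung and Neumann (2020) were the first to estimate $m$ nonparametrically. Their least squares estimator has squared loss $O_{\mathbb P}(n^{-2/3}(\log n)^2)$ over contractive links. They regard it as a prerequisite for estimation that the recursion forgets its initial value, a property known as invertibility. Contraction also underlies the work on nonparametric GARCH models by Bühlmann and McNeil (2002) and Meister and Kreiß (2016), as well as that of Deng et al. (2026), who obtain the usual regression rates up to logarithms for general lag orders.

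Parametric likelihood theory relies on invertibility too (Straumann and Mikosch, 2006; Blasques et al., 2018), although stationarity does not imply it (Sorokin, 2011). Without it, there are parametric methods such as Whittle estimation (Zaffaroni, 2009), and there is the classical theory of non-Gaussian linear processes (Rosenblatt, 2000). We know of no result on estimating a nonparametric link in a non-invertible GARCH-type model.

In this paper we determine what can be learned when the recursion does not forget. Monotonicity in the intensity is enough for the counts to determine both the intensities and the link. Estimation is possible at a polynomial rate, but it becomes an inverse problem of degree one. We prove matching upper and lower bounds without logarithmic gaps.

Several ingredients have precedents. Identification through quantiles is standard in nonseparable models (Matzkin, 2003). Our examples are perturbations of the posterior matching scheme of Shayevitz and Feder (2011), in which a message is decoded from later channel outputs. Our estimator uses exponential weights with switching (Herbster and Warmuth, 1998) and kernel calibration in the spirit of Vovk (2007). The logarithmic rate is familiar from Poisson mixtures (Hengartner, 1997).

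## 2. Assumptions and main results

We write $p(\lambda,y)=e^{-\lambda}\lambda^y/y!$ and $m_y=m(\cdot,y)$ for $y\in\mathbb N=\{0,1,\dots\}$.

**Definition 2.1.** Let $\mathcal F_t=\sigma\{\lambda_s,Y_s:s\le t\}$. A process $\{(\lambda_t,Y_t)\}_{t\in\mathbb Z}$ with values in $[0,\infty)\times\mathbb N$ is an *INGARCH(1,1) process* with link $m$ if
$$\lambda_t=m(\lambda_{t-1},Y_{t-1}),\qquad \mathbb P(Y_t=y\mid\mathcal F_{t-1})=p(\lambda_t,y).$$
For a stationary process, $\pi$ denotes the law of $(\lambda_0,Y_0)$.

Our first theorem needs neither contraction nor continuity.

**Theorem 2.2.** *Consider a stationary INGARCH(1,1) process.*

*(i) Suppose that the process is ergodic, that $\mathbb E\lambda_0\log^+\lambda_0<\infty$, and that every $m_y$ is monotone. Then $\lambda_0$ is almost surely a function of $(Y_{-1},Y_{-2},\dots)$, or it is almost surely a function of $(Y_0,Y_1,\dots)$.*

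*(ii) Among the processes for which every $m_y$ is nondecreasing, the law of $(Y_0,Y_1)$ determines $\pi$, and it determines $m$ up to $\pi$-null sets.*

To study rates, fix $I=[a,b]\subset(0,\infty)$ with $a<b$, a number $\kappa\in(0,1)$, and an integer $\beta>2/\kappa$. In particular, $\beta\ge3$. For an interval $J$, let
$$\mathcal D(J,K)=\{u\in C^\beta(J):\ |u'|\ge 1/K,\ |u^{(j)}|\le K\text{ for }1\le j\le\beta\}.$$

- **(A1)** The process is stationary with intensities in $I$. Each $m_y$ is an increasing bijection of $I$ and belongs to $\mathcal D(I,K^{1+y})$.
- **(A2)** The distribution function $F$ of $\lambda_0$ belongs to $\mathcal D(I,K)$, and $F(a)=0$. Moreover, $\operatorname{var}\big(n^{-1}\sum_{t=1}^n\mathbf 1\{\lambda_t\le x\}\big)\le K/n$ for all $x$ and $n$.
- **(A3)** $\mathbb E\prod_{t=0}^{k-1}m'_{Y_t}(\lambda_t)^{-\kappa}\le Ke^{-k/K}$ for all $k\ge1$.
- **(A4)** The function $Q(\lambda)=\mathbb P(Y_{-1}=0\mid\lambda_0=\lambda)$ belongs to $\mathcal D(I,K)$.

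Let $\mathcal S(K)$ be the class of processes that satisfy (A1) and (A2), and let $\mathcal N(K)$ be the subclass that satisfies all four assumptions.

Assumption (A3) says that the recursion amplifies errors exponentially. It holds for some $K$ if $\sup_\lambda\sum_y p(\lambda,y)m_y'(\lambda)^{-\kappa}<1$. Assumption (A4) says that the intensity is informative about the preceding count.

*Remark 1.* Under (A1)–(A3), every function $X$ of $(Y_{-1},Y_{-2},\dots)$ satisfies $\mathbb E(\lambda_0-X)^2\ge a/(\kappa K)$; see Section 7. Thus no forward filter is consistent, even if $m$ is known.

We use the loss of Wechsung and Neumann, $L(\hat m,m)=\int(\hat m-m)^2\,d\pi$, and consider estimators based on $Y_0,\dots,Y_n$.

**Definition 2.3.** A sequence $\psi_n$ is the *minimax rate* on a class if some estimator has loss $O_{\mathbb P}(\psi_n)$ uniformly over the class and, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup\ \mathbb P\{L(\hat m,m)\ge c\psi_n\}\ge 1/2 .$$
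Here the infimum is over all estimators and the supremum is over the class.

The next theorem is our main result.

**Theorem 2.4.** *For all sufficiently large $K$, the minimax rate on $\mathcal N(K)$ is*
$$n^{-2\beta/(2\beta+3)}.$$
*The estimator of Section 4 attains this rate. It also provides values $\hat\lambda_t$ with $n^{-1}\sum_{t=2}^n(\hat\lambda_t-\lambda_t)^2=O_{\mathbb P}(n^{-2/3})$.*

The proofs are in Section 6, and those of the auxiliary lemmas are in Section 7.

## 3. Minimax rates

A $\beta$-smooth regression function of one continuous variable can be estimated at the rate $n^{-2\beta/(2\beta+1)}$. The rate in Theorem 2.4 is instead that for the derivative of a $(\beta+1)$-smooth function. The following processes explain the difference.

**Definition 3.1.** Let $\ell:[0,1]\to I$ be an increasing bijection and let $0\le\varepsilon\le e^{-b}(a\wedge1)/2$. For $u\in[0,1]$, put
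$$p_y(u)=p(\ell(u),y),\qquad P_y=\int_0^1p_y,\qquad q_y(u)=P_y+\varepsilon s_y(2u-1),$$
where $s_0=1$, $s_1=-1$ and $s_y=0$ otherwise. Define $G_y$ and the link by
$$\int_0^{G_y(u)}p_y=\int_0^uq_y,\qquad m_y=\ell\circ G_y^{-1}\circ\ell^{-1}.\tag{1}$$

Write $u_t=\ell^{-1}(\lambda_t)$. If $u_0$ is uniform, then (1) gives $\mathbb P(Y_0=y,\ u_1\in du)=q_y(u)\,du$. Since $\sum_yq_y=1$, the uniform law is invariant. We call the resulting stationary process the $(\ell,\varepsilon)$-process. Let $\ell_0(u)=a+(b-a)u$.

**Lemma 3.2.** *There is an $\varepsilon_0>0$ with the following property. If $\|\ell-\ell_0\|_\infty\le\varepsilon_0$, $\varepsilon\le\varepsilon_0$ and $\ell\in\mathcal D([0,1],K_1)$, then the $(\ell,\varepsilon)$-process satisfies (A1)–(A3). If $\varepsilon=\varepsilon_0$, it also satisfies (A4). The constant $K$ depends only on $K_1,a,b,\beta,\kappa$.*

Read backwards, this process draws $Y_t$ from $q_\cdot(u_{t+1})$ and then sets $u_t=G_{Y_t}(u_{t+1})$. Hence the law of the counts depends on $\ell$ only through the integrals in (1), whereas the link depends on $\ell$ itself. This is where one derivative is lost.

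For $\varepsilon=0$ we obtain posterior matching, and the counts are independent with law $(P_y)$. They remain so if each $G_y^{-1}$ is followed by a map that preserves Lebesgue measure. Thus Theorem 2.2(ii) fails without a shape restriction. The same case shows that (A4) cannot be omitted from Theorem 2.4.

**Theorem 3.3.** *For all sufficiently large $K$, the minimax rate on $\mathcal S(K)$ is $(\log\log n/\log n)^{2\beta}$. The same holds on the subclass that satisfies (A3).*

## 4. Construction of the estimator

Put
$$z_t=Q(\lambda_t),\quad W_t=\mathbf 1\{Y_{t-1}=0\},\quad Z=Q(I),\quad r=Q^{-1},\quad H_y=Q\circ m_y^{-1}\circ r .$$
By the Markov property,
$$\mathbb E[W_t\mid\lambda_t,Y_t,Y_{t+1},\dots]=z_t,\qquad z_{t-1}=H_{Y_{t-1}}(z_t),\qquad \mathbb E[Y_t\mid\mathcal F_{t-1}]=r(z_t).$$
We first estimate the path $(z_t)$, then $r$ and $H_y$, and finally $m_y=r\circ H_y^{-1}\circ r^{-1}$.

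We extend $r$ and $H_y$ so that $r\in\mathcal D(\mathbb R,C_0)$ and $H_y\in\mathcal D(\mathbb R,C_0^{1+y})$, where $C_0\ge1$ depends only on the class. To extend $u\in\mathcal D(Z,M)$, continue $u'$ by its Taylor polynomial and blend it into a constant over a distance of order $M^{-2}$. The resulting bounds are polynomial in $M$.

The tuning parameters are
$$h=n^{-1/(2\beta+3)},\quad \gamma=n^{-2/3},\quad \delta=n^{-\beta/(1+\beta\kappa)},$$
$$B=\max\{y:y!\le h^{-2\beta-1/2}\},\quad\Lambda=C_0^{1+B}.$$

**Step 1: backward tracking.** Let $\mathcal E$ be a minimal $\delta$-net, in the supremum norm, of the ball of radius $2\Lambda$ in $C^\beta[0,1]$. A *tracker* consists of functions $g_0,\dots,g_B\in\mathcal E$, a set of restart times $R\subset\{2,\dots,n\}$ containing $n$, and values $\zeta_t\in\delta\mathbb Z\cap[0,1]$ for $t\in R$.

Its path is computed for $t=n,\dots,2$. If $t\in R$, then $w_t=\zeta_t$. Otherwise $w_t$ is the projection of $g_{Y_t\wedge B}(w_{t+1})$ onto $[0,1]$. Let $\hat z_t$ be the average of $w_t$ over all trackers, with weights proportional to
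$$\Big(\frac{\delta}{2n}\Big)^{\#R}\exp\Big(-\frac12\sum_{s=t+1}^n(W_s-w_s)^2\Big).$$

**Step 2: bias correction.** With $\bar Y_t=Y_t\wedge\log n$, define for $t=n,\dots,2$
$$\tilde z_t=\hat z_t+\gamma\sum_{s=t+1}^n(1+\bar Y_s\bar Y_t)\,e^{-|\hat z_s-\hat z_t|/h}\,(W_s-\tilde z_s).$$
Let $\hat Z$ be the interval between the $\lceil nh^2\rceil$-th smallest and the $\lceil nh^2\rceil$-th largest of the $\tilde z_t$, enlarged by $2h$ on each side. Let $x_t$ be the projection of $\tilde z_t$ onto $\hat Z$.

**Step 3: least squares.** Let $\hat r$ and, for $y\le B$, $\hat H_y$ minimize
$$\frac1n\sum_{t=2}^n(Y_t-u(x_t))^2\qquad\text{and}\qquad\frac1n\sum_{t=2}^n\mathbf 1\{Y_{t-1}=y\}(W_{t-1}-u(x_t))^2$$
over $u\in\mathcal D(\mathbb R,C_0)$ and $u\in\mathcal D(\mathbb R,C_0^{1+y})$, respectively. We only minimize up to an error $1/n$, so a measurable choice can be made from a countable dense subset.

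**Step 4: composition.** For $y\le B$, let $\hat m_y$ be $\hat r\circ\hat H_y^{-1}\circ\hat r^{-1}$, projected onto $I$. For $y>B$, put $\hat m_y=a$. Finally, put $\hat\lambda_t=\hat r(x_t)$.

## 5. Conclusion

The link of an INGARCH(1,1) process can be estimated even if the recursion amplifies its initial value. For monotone links, an intensity that is not determined by the past is determined by the present and future. On $\mathcal N(K)$, using this information costs exactly one derivative.

The rate results have limitations. Smoothness of $F$ and $Q$ and the variance bound in (A2) are assumptions on the process, and we do not derive them from smoothness of $m$. The estimator uses the constants of the class. Step 1 averages over a very large set, so we report no computer experiments. Efficient computation and the exact rate for $\beta\le2/\kappa$ remain open.

## 6. Proof of the main results

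### 6.1. Proof of Theorem 2.2

(i) Suppose that $\lambda_0$ is not a function of the past counts, and let $\varrho$ be its conditional law given them. For $x\ge0$, define $x_0=x$, $x_{t+1}=m(x_t,Y_t)$ and $\Pi_k(x)=\prod_{t=0}^{k-1}p(x_t,Y_t)$. With $\bar p_t(y)=\mathbb P(Y_t=y\mid Y_s,\ s<t)$, the tower property gives $\int\Pi_k\,d\varrho=\prod_{t=0}^{k-1}\bar p_t(Y_t)$.

The stationary variables $\xi_t=\log\big(p(\lambda_t,Y_t)/\bar p_t(Y_t)\big)$ satisfy $\mathbb Ee^{-\xi_t}\le1$, so their negative parts are integrable. By the ergodic theorem, almost surely,
$$\frac1k\log\frac{\Pi_k(\lambda_0)}{\int\Pi_k\,d\varrho}\to\mathbb E\,\mathrm{KL}\big(p(\lambda_0,\cdot)\,\|\,\bar p_0\big)\in(0,\infty].\tag{2}$$
The limit is positive because otherwise $\lambda_0=\sum_yy\,\bar p_0(y)$.

On an extended space, draw $\lambda_0'$ from the conditional law of $\lambda_0$ given $(Y_t)_{t\ge0}$, conditionally independently of everything else. Put $\lambda'_{t+1}=m(\lambda'_t,Y_t)$. Then $(\lambda'_t,Y_t)_{t\ge0}$ and $(\lambda_t,Y_t)_{t\ge0}$ have the same law.

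Let $\sigma_t\in\{\pm1\}$ be the product of the orientations of $m_{Y_0},\dots,m_{Y_{t-1}}$. The martingale law of large numbers gives $k^{-1}\sum_{t<k}\sigma_t(Y_t-\lambda_t)\to0$ almost surely. By equality in law, the same holds for $\lambda'$. Since $\sigma_t(\lambda_t-\lambda'_t)$ never changes sign, it follows that
$$\sum_{t<k}|\lambda_t-\lambda_t'|=o(k).$$

Let $\psi(x,y)=x+y\log x$, with $0\log0=0$. Obtain $\psi_N$ from $\psi$ by projecting $x$ onto $[1/N,N]$ and $y$ onto $[0,N]$. Then $\psi_N$ is Lipschitz in $x$, uniformly in $y$, and $\int|\psi-\psi_N|\,d\pi\to0$ by the moment assumption. Applying the ergodic theorem to $|\psi-\psi_N|$ along each of the two paths, and letting $N\to\infty$, yields
$$\sum_{t<k}|\psi(\lambda_t,Y_t)-\psi(\lambda'_t,Y_t)|=o(k).\tag{3}$$

Let $J$ be the closed interval between $\lambda_0$ and $\lambda_0'$. For $x\in J$, monotonicity keeps $x_t$ between $\lambda_t$ and $\lambda_t'$. Hence the left side of (3) bounds $|\log\Pi_k(x)-\log\Pi_k(\lambda_0)|$, and
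$$\int\Pi_k\,d\varrho\ge\varrho(J)\,\Pi_k(\lambda_0)\,e^{-o(k)}.$$
By (2), $\varrho(J)=0$ almost surely.

The union of all nondegenerate closed $\varrho$-null intervals is $\varrho$-null, since countably many of them cover it. As $\varrho$ is the conditional law of $\lambda_0$, this union contains $\lambda_0$ with probability zero. Therefore $\lambda_0=\lambda_0'$ almost surely. So the conditional law of $\lambda_0$ given $(Y_t)_{t\ge0}$ is degenerate.

(ii) For $s\in[0,1]$, we have $\mathbb E[\mathbf 1\{Y_0=y\}(1-s)^{Y_1}]=\mathbb E[\mathbf 1\{Y_0=y\}e^{-s\lambda_1}]$. Thus the law of $(Y_0,\lambda_1)$ is determined, and by stationarity so is $\pi$.

Let $V_y$ be the quantile function of $\lambda_0$ given $Y_0=y$. The function $m_y\circ V_y$ is nondecreasing and maps the uniform law to the law of $\lambda_1$ given $Y_0=y$. It therefore equals the quantile function of that law almost everywhere. This determines $m$ up to $\pi$-null sets. ∎

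### 6.2. The upper bound in Theorem 2.4

**Definition 6.1.**

(i) Constants $C$ depend only on $a,b,\beta,\kappa,K$. The symbols $\lesssim$ and $\lesssim_y$ hide factors $C$ and $C^{1+y}$, respectively. Stochastic orders are uniform over the class, and $n$ is large.

(ii) $\langle X\rangle=n^{-1}\sum_{t=2}^nX_t$, $\ \mathcal B_t=\sigma\{\lambda_s,Y_s:s\ge t\}$, and $A_t^y=\mathbf 1\{Y_{t-1}=y\}$.

(iii) $Z^+$ is the closed $3h$-neighbourhood of $Z$. For a Lipschitz function $f$, with all norms taken over $Z^+$,
$$N(f)=\|f\|_2+h\|f'\|_2+h^{1/2}\|f\|_\infty+h^{3/2}\|f'\|_\infty .$$

Both $\hat z_t$ and $\tilde z_t$ are $\mathcal B_t$-measurable. We shall use the relations
$$n^{-1/2}=h^{\beta+3/2},\quad h^{2\beta}\le\gamma\le h^{\beta+3},\quad C^B=n^{o(1)},\quad\mathbb P(Y_0>B)\lesssim h^{2\beta+1/4}.\tag{4}$$
The last one holds because $\sum_yb^y(y!)^{-c}<\infty$ for every $c>0$. Also, $\max_{0\le t\le n}Y_t\le\log n$ with probability tending to one.

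The Markov property and a change of variables give
$$\mathbb P(Y_{t-1}=y\mid\mathcal B_t)=\frac{p(\lambda,y)F'(\lambda)}{F'(\lambda_t)\,m_y'(\lambda)}\bigg|_{\lambda=m_y^{-1}(\lambda_t)}=:\nu_y(z_t).\tag{5}$$
By (A1), (A2) and (A4), we have $1/y!\lesssim_y\nu_y$ and $\nu_y+|\nu_y'|\lesssim_y1/y!$. We continue $\nu_y$ by constants outside $Z$.

The first lemma bounds the tracking error. The second shows that, after Step 2, the errors nearly cancel in smooth averages. The third collects two elementary inequalities.

**Lemma 6.2.** $\mathbb E\langle(\hat z-z)^2\rangle\lesssim\gamma$.

**Lemma 6.3.** *(i) $\mathbb E\langle(\tilde z-z)^2\rangle\lesssim\gamma$.*

*(ii) With probability tending to one, the following statements hold. We have $Z\subset\hat Z\subset Z^+$ and, for all $t$,*
$$|x_t-z_t|\le|\tilde z_t-z_t|,\qquad|x_t-\tilde z_t|\le(\tilde z_t-z_t)^2/h.\tag{6}$$
*Moreover, $h/y!\lesssim_y\langle A^y\mathbf 1\{x\in J\}\rangle$ for all $y\le B$ and all intervals $J\subset Z$ of length $h$.*

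*(iii) For $i\in\{0,1\}$, simultaneously for all Lipschitz functions $f$,*
$$|\langle Y^if(z)(x-z)\rangle|\le O_{\mathbb P}(h^{\beta+1})\,N(f).$$

**Lemma 6.4.** *(i) Let $\mu$ be a measure with $\mu(J)\ge h$ for all intervals $J\subset Z$ of length $h$. Then, for $v\in C^\beta(\mathbb R)$,*
$$N(v)+hN(v')\lesssim\|v\|_{L_2(\mu)}+h^\beta\|v^{(\beta)}\|_\infty .$$

*(ii) Let $\xi_t$ be square-integrable martingale differences, in either direction of time, and let $s_t$ be predictable. There is a variable $X$ with $\mathbb EX^2\lesssim\mathbb E\langle\xi^2\rangle$ such that*
$$|\langle\xi\,v(s^J)\rangle|\le X\,h^{\beta+1/2}N(v)$$
*for all Lipschitz functions $v$ and all closed intervals $J\subset Z^+$. Here $s_t^J$ is the projection of $s_t$ onto $J$.*

We now work on the event of Lemma 6.3(ii) and assume that $\max_tY_t\le\log n$.

*The error of $\hat r$.* Put $v=\hat r-r$ and $U=\langle v(x)^2\rangle^{1/2}+h^\beta$. By Lemma 6.4(i), $N(v)+hN(v')\lesssim U$. The definition of $\hat r$ gives
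$$\langle v(x)^2\rangle\le2\langle(Y-r(x))v(x)\rangle+1/n .$$
A Taylor expansion at $z_t$ yields
$$(Y_t-r(x_t))v(x_t)=(Y_t-\lambda_t)v(z_t)+\big[Y_tv'(z_t)-(rv)'(z_t)\big](x_t-z_t)+\mathrm{Rem}_t,$$
where $|\mathrm{Rem}_t|\lesssim(\log n)\,h^{-5/2}\,U\,(x_t-z_t)^2$.

By Lemma 6.4(ii), the first term has average $O_{\mathbb P}(h^{\beta+1/2})U$. By Lemma 6.3(iii), the second has average $O_{\mathbb P}(h^{\beta})U$. By (4), (6) and Lemma 6.3(i), the third has average $O_{\mathbb P}(h^{\beta+1/2}\log n)U$. Thus $U^2\le O_{\mathbb P}(h^\beta)U+Ch^{2\beta}$, and
$$\|\hat r-r\|_2\lesssim U=O_{\mathbb P}(h^\beta).\tag{7}$$
Since $|\hat\lambda_t-\lambda_t|\le|v(x_t)|+C_0|x_t-z_t|$, the assertion on $\hat\lambda_t$ follows.

*The error of $\hat H_y$.* Fix $y\le B$. Put $A=A^y$, $v=\hat H_y-H_y$ and $U_y=(y!\langle Av(x)^2\rangle)^{1/2}+h^\beta$. Lemmas 6.3(ii) and 6.4(i) give $N(v)\lesssim_yU_y$. The definition of $\hat H_y$ gives
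$$\langle Av(x)^2\rangle\le2\langle A_t(W_{t-1}-H_y(x_t))v(x_t)\rangle+1/n .$$
If $A_t=1$, then $z_{t-1}=H_y(z_t)$. By a Taylor expansion and (6), the average on the right equals $T_1+T_2+T_3+T_4$, where
$$
\begin{aligned}
T_1&=\langle A_t(W_{t-1}-z_{t-1})\,v(x_t)\rangle,\\
T_2&=\langle(A-\nu_y(z))\,H_y'(z)\,(z-\tilde z)\,v(z)\rangle,\\
T_3&=\langle(\nu_yH_y'v)(z)\,(z-x)\rangle,\\
|T_4|&\lesssim_yh^{-3/2}N(v)\,\langle(A+\nu_y(z))(\tilde z-z)^2\rangle .
\end{aligned}
$$

The factors multiplying $v$ in $T_1$ and $T_2$ are reverse martingale differences. They are centred given $\mathcal B_{t-1}$ and $\mathcal B_t$, respectively, and both satisfy $\mathbb E\langle\xi^2\rangle\lesssim_y1/y!$. We apply Lemma 6.4(ii) with $s_t=\tilde z_t$ and $J=\hat Z$ to $T_1$, and with $s_t=z_t$ and $J=Z$ to $T_2$.

To $T_3$ we apply Lemma 6.3(iii), noting that $N(\nu_yH_y'v)\lesssim_yN(v)/y!$. By (5) and Lemma 6.3(i), the average in the bound for $T_4$ has expectation $\lesssim_y\gamma/y!$.

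Since $\sum_{y\le B}C^{1+y}=n^{o(1)}$, Markov's inequality gives, simultaneously for all $y\le B$,
$$|T_1|+|T_2|+|T_3|+|T_4|\le O_{\mathbb P}(h^{\beta+1/4})\,U_y/\sqrt{y!}\,.$$
Consequently,
$$\|\hat H_y-H_y\|_2^2/y!\ \lesssim_y\ U_y^2/y!\ \le\ O_{\mathbb P}(h^{2\beta+1/2})+Ch^{2\beta}/y!.\tag{8}$$

*The error of $\hat m$.* For $\lambda\in I$, put $z=Q(\lambda)$ and $z'=Q(m_y(\lambda))$, so that $H_y(z')=z$. The Lipschitz bounds on $\hat r$, $\hat r^{-1}$ and $\hat H_y^{-1}$ give
$$|\hat m_y(\lambda)-m_y(\lambda)|\lesssim_y|\hat r-r|(z)+|\hat H_y-H_y|(z')+|\hat r-r|(z').$$
The density of $\pi(d\lambda,\{y\})$ is $\lesssim_y1/y!$. Changing variables and using (4), (7) and (8), we obtain
$$L(\hat m,m)\lesssim\sum_{y\le B}\frac{C^{1+y}}{y!}\Big(\|\hat r-r\|_2^2+\|\hat H_y-H_y\|_2^2\Big)+\mathbb P(Y_0>B)=O_{\mathbb P}(h^{2\beta}).\qquad∎$$

### 6.3. The lower bound in Theorem 2.4

Fix $\varepsilon=\varepsilon_0$, and let a superscript $0$ refer to the $(\ell_0,\varepsilon_0)$-process. Since $p_0^0$ decreases and $q_0^0$ increases, (1) gives $G_0^0(1/2)<1/2$. Choose a closed interval $V\subset[1/4,3/4]$ around $1/2$ with $G_0^0(V)\cap V=\emptyset$.

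Let $\psi\ne0$ be a smooth function supported in $(0,1)$ with $\int\psi=0$. Take $M\asymp1/h$ disjoint intervals $[v_j,v_j+h]\subset V$. For $c\in(0,1]$ and $\omega\in\{0,1\}^M$, put
$$\ell_\omega(u)=\ell_0(u)+ch^\beta\sum_{j=1}^M\omega_j\,\psi\Big(\frac{u-v_j}{h}\Big),\qquad\Delta=ch^{\beta+1}.$$
By Lemma 3.2, the $(\ell_\omega,\varepsilon_0)$-processes belong to $\mathcal N(K)$ for a fixed $K$ and all large $n$. Denote their links by $m^\omega$ and their laws of $(Y_0,\dots,Y_n)$ by $\mathbb P_\omega$.

**Lemma 6.5.** *With constants that do not depend on $c$,*
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\lesssim n\Delta^2,\qquad\|m_0^\omega-m_0^{\omega'}\|_{L_2(I)}\ge C^{-1}\|\ell_\omega-\ell_{\omega'}\|_{L_2[0,1]}-C\Delta .$$

By the Varshamov–Gilbert bound, there are $2^{M/8}$ words that, together with the zero word, have pairwise Hamming distances at least $M/8$. The corresponding functions $m_0^\omega$ are separated in $L_2(I)$ by a multiple of $ch^\beta$. Since $n\Delta^2=c^2/h$, all divergences are below $\frac1{16}\log2^{M/8}$ if $c$ is small.

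Fano's inequality (Tsybakov, 2009, Chapter 2) now shows that, for large $n$, every test between these hypotheses has maximal error probability at least $1/2$. Finally, $L(\hat m,m^\omega)\gtrsim\|\hat m_0-m_0^\omega\|^2_{L_2(I)}$. Applying this to the test that selects the $m_0^\omega$ nearest to $\hat m_0$ completes the proof. ∎

### 6.4. Proof of Theorem 3.3

*Upper bound.* Put $F_y(x)=\int_a^xp(s,y)\,dF(s)$ and $F^y(x)=\mathbb P(Y_0=y,\ \lambda_1\le x)$. Then $F^y\circ m_y=F_y$. The derivatives of $F^y$ up to order $\beta$ are $\lesssim_y1/y!$, and $1/y!\lesssim_y(F^y)'$.

Let $k=\lfloor\log n/(10\log\log n)\rfloor$. Let $e_0,\dots,e_{k-1}$ be the orthonormal Legendre polynomials on $I$, and put $E_j(\lambda)=\int_\lambda^be_j$. Obtain $E_j^*$ from $E_j$ by replacing powers with falling factorials, so that $\sum_yp(\lambda,y)E_j^*(y)=E_j(\lambda)$. Then
$$\frac1n\sum_{t=0}^{n-1}\mathbf 1\{Y_t=y\}E_j^*(Y_{t+1})$$
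is unbiased for $\int F^ye_j$.

Conditioning on $\mathcal F_t$ and then on $\mathcal F_{t-1}$ splits its error into two martingale averages and the centred average of $p(\lambda_t,y)E_j(m_y(\lambda_t))$. The coefficients of $E_j$ are bounded by $C^k$, so the martingale averages have variances at most $(Ck)^{2k}/n$. The last function has uniformly bounded variation, so its average has variance $O(1/n)$ by (A2).

Together with Jackson's theorem, this gives a series estimator with
$$\mathbb E\|\hat F^y-F^y\|_{L_2(I)}^2\lesssim_y(y!)^{-2}k^{-2\beta}+n^{-2/3}.$$
Replace $\hat F^y$ by an approximately nearest function, in $L_2(I)$, among the continuous functions on $\mathbb R$ that obey the lower slope bound of $F^y$. This preserves the order of the error.

Omitting the indicator gives an estimator $\hat F$ with squared error $O(k^{-2\beta})$. Put $\hat F_y(x)=p(x,y)\hat F(x)-\int_a^x\partial_sp(s,y)\hat F(s)\,ds$. If $y!\le n^{1/3}$, let $\hat m_y$ be $(\hat F^y)^{-1}\circ\hat F_y$, projected onto $I$. Otherwise let $\hat m_y=a$. In the first case,
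$$|\hat m_y-m_y|\lesssim_yy!\,\big(|\hat F_y-F_y|+|\hat F^y-F^y|\circ m_y\big).$$
Hence
$$\mathbb EL(\hat m,m)\lesssim\sum_{y!\le n^{1/3}}C^{1+y}\Big(\frac{k^{-2\beta}}{y!}+y!\,n^{-2/3}\Big)+\mathbb P(Y_0!>n^{1/3})\lesssim k^{-2\beta}.$$

*Lower bound.* Now let $k=\lceil2\log n/\log\log n\rceil$, and write $(2\lambda-a-b)/(b-a)=\cos\theta$ with $\theta\in[0,\pi]$. Define
$$D(\lambda)=k^{1-\beta}\int_\theta^\pi\sin^{2\beta}\vartheta\,\cos k\vartheta\,d\vartheta=-k^{-\beta}e(\lambda)\sin k\theta+O(k^{-\beta-1}),$$
where $e(\lambda)=\sin^{2\beta}\theta$. The derivative $D'$ is a constant multiple of $k^{1-\beta}\sin^{2\beta-1}\theta\cos k\theta$. Each further differentiation removes at most two powers of $\sin\theta$ and adds at most one factor $k$. Thus $|D^{(j)}|\lesssim k^{j-\beta}$ for $j\le\beta$. By orthogonality of the cosines, $\int P\,dD=0$ for all polynomials $P$ of degree below $k'=k-2\beta$.

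Let $F$ be the uniform distribution function on $I$, and put $\tilde F=F+D$. Consider the $(F^{-1},0)$-process and the $(\tilde F^{-1},0)$-process, with links $m$ and $\tilde m$. By Lemma 3.2, both satisfy (A1)–(A3). Both have independent counts.

Since $\sum_y|\partial_\lambda^jp(\lambda,y)|\le2^j$, Taylor's formula gives
$$\sum_y|\tilde P_y-P_y|\lesssim\frac{(2(b-a))^{k'}}{k'!}=o(1/n).$$
So the total variation distance between the two samples tends to zero.

It remains to separate the links. By (1), $P_0F(m_0(\lambda))=\int_a^\lambda e^{-s}dF(s)$, and likewise for $\tilde m_0$. In particular, $m_0'(\lambda)=e^{-\lambda}/P_0$. Integration by parts gives $\int_a^\lambda e^{-s}dD(s)=e^{-\lambda}D(\lambda)+O(k^{-\beta-1})$. Therefore
$$\tilde F\circ\tilde m_0-\tilde F\circ m_0=m_0'D-D\circ m_0+O(k^{-\beta-1}).$$
On a fixed interval $J$, the squared $L_2$ norms of $k^\beta m_0'D$ and $k^\beta D\circ m_0$ converge to $\frac12\int_J(m_0'e)^2$ and $\frac12\int_J(e\circ m_0)^2$.

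As $\lambda\downarrow a$, we have $e(m_0(\lambda))/e(\lambda)\to m_0'(a)^\beta$, which exceeds $m_0'(a)$ because $m_0'(a)>1$. The two limits thus differ for a short interval $J$ near $a$. Hence $\|\tilde m_0-m_0\|_{L_2(I)}\gtrsim k^{-\beta}$, and Le Cam's two-point bound completes the proof. ∎

## 7. Proofs of auxiliary results

*Proof of Remark 1.* By (A3) and Jensen's inequality, $\chi:=\mathbb E\log m'_{Y_0}(\lambda_0)\ge1/(\kappa K)$. We may assume that $X\in I$. The conditional entropies of $Y_0$ given the earlier counts and given the later counts both equal the entropy rate. With (5), this gives
$$-\mathbb E\log p(X,Y_0)\ge\mathrm{Ent}(Y_0\mid Y_{-1},Y_{-2},\dots)\ge\mathrm{Ent}(Y_0\mid\mathcal B_1)=-\mathbb E\log p(\lambda_0,Y_0)+\chi .$$
The claim follows from $\mathrm{KL}(p(\lambda,\cdot)\|p(x,\cdot))\le(\lambda-x)^2/a$ for $\lambda,x\in I$. ∎

*Proof of Lemma 3.2.* Up to factors $C^{1+y}$, both $p_y$ and $q_y$ equal $1/y!$. Differentiating $G_y'=q_y/(p_y\circ G_y)$ yields (A1). The smoothness claims in (A2) and (A4) follow from $F=\ell^{-1}$ and $Q=q_0\circ\ell^{-1}$.

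As $\|\ell-\ell_0\|_\infty+\varepsilon\to0$, the functions $p_y,q_y,G_y,G_y'$ converge uniformly for each $y$. So does
$$R_y(u)=\frac{u(1-u)}{G_y(u)(1-G_y(u))},$$
which extends continuously to $[0,1]$ and is $\lesssim_y1$. By dominated convergence, it suffices to prove the strict inequalities (9) and (10) below at $(\ell_0,0)$.

First, we claim that
$$\sup_u\sum_yp_y(u)^{1-\kappa}q_y(G_y^{-1}(u))^\kappa<1.\tag{9}$$
At $(\ell_0,0)$ this follows from Hölder's inequality and compactness, since $(P_y)$ is overdispersed and hence not Poisson. The sum in (9) equals $\mathbb E[(G_{Y_0}^{-1})'(u_0)^{-\kappa}\mid u_0=u]$. Iterating and using the bounds on $\ell'$ proves (A3).

Next we find a metric in which the backward maps contract in mean square. The use of a weight follows Steinsaltz (1999), and the convexity step is the classical cross-ratio inequality for maps with negative Schwarzian derivative. Put
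$$w(u)=(u(1-u))^{-1-\alpha},\qquad\Gamma_y=G_y'\cdot\frac{w\circ G_y}{w}=G_y'R_y^{1+\alpha}.$$
We claim that there are $\alpha\in(0,1/4)$ and $\rho<1$ with
$$\sup_{u,u'}\sum_y\tilde q_y(u')\,\Gamma_y(u)^2\le\rho^2.\tag{10}$$
Here $\tilde q$ and $\Gamma$ may belong to different pairs $(\ell,\varepsilon)$ near $(\ell_0,0)$.

At $(\ell_0,0)$, let $f=p_y/P_y$, $u\in(0,1)$ and $x=G_y(u)$, so that $u=\int_0^xf$. The function $f^{-1/2}$ is strictly convex. Hence, for some real $d$,
$$f(s)^{-1/2}>f(x)^{-1/2}(1+d(s-x))\qquad\text{for }s\ne x.$$
Integrating the resulting upper bound on $f$ over $[0,x]$ and over $[x,1]$ gives
$$\frac{f(x)}u>\frac1x-d,\qquad\frac{f(x)}{1-u}>\frac1{1-x}+d .$$
Each inequality is trivial if its right side is not positive. Adding them shows that $G_y'R_y<1$ on $(0,1)$.

At $u\in\{0,1\}$ we have $\sum_yP_yR_y(u)^{1/2}=\sum_y(P_yp_y(u))^{1/2}<1$. On a fixed neighbourhood of the endpoints, Jensen's inequality therefore gives, for every $\alpha\in(0,1/4)$,
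$$\sum_yP_y\Gamma_y^2\le\Big(\sum_yP_yR_y^{1/2}\Big)^{4\alpha}<1.$$
On the compact complement, $\sum_yP_y\Gamma_y^2<1$ holds for $\alpha=0$ and hence for small $\alpha>0$. By continuity on $[0,1]$, this proves (10).

It remains to prove the variance bound. The time-reversed chain $(u_t)$ has the transition operator $\mathcal Lf=\sum_yq_y\cdot(f\circ G_y)$, and
$$(\mathcal Lf)'=\sum_yq_yG_y'\cdot(f'\circ G_y)+2\varepsilon(f\circ G_0-f\circ G_1).$$
Let $[f]=\sup|f'|/w$. Between $G_0(u)$ and $G_1(u)$, the weight $w$ is at most $Cw(u)$. Thus (10) gives $[\mathcal Lf]\le\rho_1[f]$ with $\rho_1=\rho+C\varepsilon_0$, and $\rho_1<1$ if $\varepsilon_0$ is small.

Since $\int_0^1 u(1-u)w(u)\,du<\infty$, it follows that $|\operatorname{cov}(f(u_0),g(u_k))|\lesssim\rho_1^k\|f'\|_\infty\|g\|_\infty$. Smoothing an indicator over a distance $\rho_1^{k/2}$ yields
$$|\operatorname{cov}(\mathbf 1\{u_0\le x\},\mathbf 1\{u_k\le x\})|\lesssim\rho_1^{k/2}.$$
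This completes the proof of (A2). ∎

*Proof of Lemma 6.2.* For $W\in[0,1]$, the function $w\mapsto e^{-(W-w)^2/2}$ is concave on $[0,1]$. The initial weights sum to at most $e\,(\#\mathcal E)^{B+1}$. Jensen's inequality and telescoping therefore give, for every tracker and every data sequence,
$$\sum_t(W_t-\hat z_t)^2\le\sum_t(W_t-w_t)^2+2\big(1+(B+1)\log\#\mathcal E+\#R\,\log(2n/\delta)\big).\tag{11}$$
By the Kolmogorov–Tikhomirov entropy bound, $\log\#\mathcal E\lesssim(\Lambda/\delta)^{1/\beta}$.

We apply (11) to a random tracker. Choose $g_y$ within $\delta$ of $H_y$, and put $\tau=(2K\Lambda^2)^{-1}$, so that $\tau=n^{-o(1)}\ge\delta$. Restart at $t$ if $t=n$, if $Y_t>B$, or if the updated value would differ from $z_t$ by more than $\tau$. At a restart, use a grid point within $\delta$ of $z_t$. Then $w_t$ is $\mathcal B_t$-measurable and $|w_t-z_t|\le\tau$.

If $Y_t\le B$, the updated value has error at most
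$$\delta+\big(H'_{Y_t}(z_{t+1})+\Lambda\tau\big)|w_{t+1}-z_{t+1}|\le\delta+e^{1/(2K)}H'_{Y_t}(z_{t+1})\,|w_{t+1}-z_{t+1}| .$$
By backward induction, this error and $|w_t-z_t|$ are both at most $\delta S_t$, where
$$S_t=\sum_{k\ge0}e^{k/(2K)}\prod_{j=0}^{k-1}H'_{Y_{t+j}}(z_{t+j+1})\le K^2\sum_{k\ge0}e^{k/(2K)}\prod_{j=0}^{k-1}m'_{Y_{t+j}}(\lambda_{t+j})^{-1}.$$
Since $\kappa<1$, (A3) gives $\mathbb ES_t^\kappa\lesssim1$. Hence
$$\mathbb E(w_t-z_t)^2\lesssim\delta^\kappa,\qquad\mathbb E\,\#R\lesssim1+n(\delta/\tau)^\kappa+n\,\mathbb P(Y_0>B).$$

Subtract $\sum_t(W_t-z_t)^2$ from both sides of (11) and take expectations. Because $\mathbb E[W_t\mid\mathcal B_t]=z_t$, we obtain
$$\mathbb E\langle(\hat z-z)^2\rangle\le n^{o(1)}\big(\delta^\kappa+\delta^{-1/\beta}/n+h^{2\beta+1/4}\big).$$
The first two terms in the bracket equal $n^{-\beta\kappa/(1+\beta\kappa)}$. The claim follows from $\beta\kappa>2$ and (4). ∎

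*Proof of Lemma 6.3.* (i) The function $k_x=e^{-|x-\cdot|/h}$ is the reproducing kernel of the Sobolev space $\mathcal H$ with norm
$$\|f\|_{\mathcal H}^2=\frac12\int_{\mathbb R}(h^{-1}f^2+hf'^2).$$
In $\mathcal H\times\mathcal H$, put $\phi_t=(k_{\hat z_t},\bar Y_tk_{\hat z_t})$ and $\Theta_t=\gamma\sum_{s=t+1}^n\phi_s(W_s-\tilde z_s)$. Then $d_t:=\tilde z_t-\hat z_t$ is the inner product of $\Theta_t$ and $\phi_t$, and $\|\phi_t\|^2=1+\bar Y_t^2$. For large $n$,
$$
\begin{aligned}
\mathbb E\big[\|\Theta_{t-1}\|^2\mid\mathcal B_t\big]-\|\Theta_t\|^2&\le2\gamma d_t(z_t-\hat z_t-d_t)+2\gamma^2(1+\bar Y_t^2)(1+d_t^2)\\
&\le\gamma(z_t-\hat z_t)^2-\gamma d_t^2/2+2\gamma^2(1+Y_t^2).
\end{aligned}
$$
Summing over $t$ and using Lemma 6.2 gives
$$\mathbb E\|\Theta_1\|^2+\gamma n\,\mathbb E\langle d^2\rangle\lesssim\gamma^2n.\tag{12}$$
This proves (i).

(ii) Call $t$ *good* if $|\tilde z_t-z_t|\le h/5$. By (i) and (4), only $O_{\mathbb P}(nh^{\beta+1})=o_{\mathbb P}(nh^2)$ times are not good.

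Divide $Z$ into cells with lengths between $h/5$ and $h/4$. By (A2) and Chebyshev's inequality, every cell contains at least $nh/C$ of the $z_t$, except on an event of probability $O(1/(nh^3))$. With probability tending to one, this remains true, with a larger $C$, when only good times are counted.

On this event, the two order statistics in Step 2 are within $h$ of the endpoints of $Z$. So $\hat Z$ contains the $h$-neighbourhood of $Z$ and lies in $Z^+$. This implies (6).

For a cell $J_0$, let $\iota_t$ indicate that $t$ is good and $z_t\in J_0$. This variable is $\mathcal B_t$-measurable. By (5), the centred average $\langle\iota\,(A^y-\nu_y(z))\rangle$ has variance $\lesssim_yh/(n\,y!)$. On the preceding event, $h/y!\lesssim_y\langle\iota\,\nu_y(z)\rangle$. The probability that the centred average exceeds half of this lower bound in absolute value is $\lesssim_yy!/(nh)$.

Summed over all cells and all $y\le B$, these probabilities are at most $n^{o(1)}h^{1/2}\to0$. Every interval $J\subset Z$ of length $h$ contains a cell together with its $h/5$-neighbourhood. This proves the last assertion of (ii).

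(iii) By (12), $\|\langle\phi\,(W-\tilde z)\rangle\|=\|\Theta_1\|/(\gamma n)=O_{\mathbb P}(n^{-1/2})$. By orthogonality of martingale differences, $\|\langle\phi\,(W-z)\rangle\|$ has the same order.

Extend $f$ from $Z^+$ to $\mathbb R$ by letting it decay linearly to zero over a distance $h$. For the extension,
$$\|f\|_{\mathcal H}\lesssim h^{-1/2}N(f),\qquad \sup|f'|+h^{-1}\sup|f|\lesssim h^{-3/2}N(f).$$
On the event $\max_tY_t\le\log n$, the reproducing property gives
$$|\langle Y^if(\hat z)(\tilde z-z)\rangle|\le O_{\mathbb P}(h^{\beta+1})N(f).$$
Now replace $f(\hat z_t)$ by $f(z_t)$, and then $\tilde z_t$ by $x_t$. By the Cauchy–Schwarz inequality, Lemma 6.2, part (i) and (6), this costs $O_{\mathbb P}(\gamma h^{-3/2}\log n)N(f)$. By (4), this is of smaller order. ∎

*Proof of Lemma 6.4.* (i) Divide $Z$ into cells with lengths between $h$ and $2h$. In the closure of each cell, choose a point $s_i$ that minimizes $v^2$. Then $h\sum_iv(s_i)^2\le\int v^2\,d\mu$. Enlarge the two outer cells so that the cells cover $Z^+$.

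For a given cell, interpolate $v$ by a polynomial $P$ of degree at most $\beta-1$ at $\beta$ of the points $s_i$, taken from pairwise non-adjacent cells within distance $Ch$. On the given cell and for $j\le2$, Lagrange's formula and Rolle's theorem yield
$$h^j|P^{(j)}|\lesssim\max|v(s_i)|,\qquad h^j|(v-P)^{(j)}|\lesssim h^\beta\|v^{(\beta)}\|_\infty ,$$
where the maximum is over the chosen points. Each point is used a bounded number of times. Squaring, multiplying by $h$ and summing over the cells proves the claim.

(ii) We have $v(s_t^J)=v(\min J)+\int_Jv'(\sigma)\mathbf 1\{s_t>\sigma\}\,d\sigma$. By the Cauchy–Schwarz inequality and (4), the assertion holds with
$$X=\sqrt n\,\Big(|\langle\xi\rangle|+\Big(\int_{Z^+}\langle\xi\,\mathbf 1\{s>\sigma\}\rangle^2\,d\sigma\Big)^{1/2}\Big).$$
The moment bound follows from orthogonality of martingale differences. ∎

*Proof of Lemma 6.5.* Put $\eta_y(s)=\int_0^s(p_y^\omega-p_y^0)$. Since $\int\psi=0$, we have $|\int_0^s(\ell_\omega-\ell_0)|\lesssim\Delta$. A Taylor expansion of $p(\cdot,y)$ and integration by parts give $|\eta_y|\lesssim_y\Delta/y!$. Moreover, $\eta_y$ vanishes on $[0,1/4]$ and is constant on $[3/4,1]$.

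We have $q_y^\omega-q_y^0=\eta_y(1)$, and so (1) implies
$$\int_{G_y^0(u)}^{G_y^\omega(u)}p_y^0=u\,\eta_y(1)-\eta_y(G_y^\omega(u)).$$
The right side is $\lesssim_y\min(u,1-u)\,\Delta/y!$ in absolute value. Hence
$$|G_y^\omega(u)-G_y^0(u)|\lesssim_y\Delta\,u(1-u).\tag{13}$$

We add $u_{n+1}$ to the observations, which can only increase the divergence. This variable is uniform under every hypothesis. Let $u_t$ and $\tilde u_t$ be computed backwards from $u_{n+1}$ with the maps $G_{Y_t}^\omega$ and $G_{Y_t}^0$, respectively. By the chain rule and the $\chi^2$ bound on the divergence,
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le\sum_{t=1}^{n+1}\mathbb E_\omega\sum_y\frac{(q_y^\omega(u_t)-q_y^0(\tilde u_t))^2}{q_y^0(\tilde u_t)}\lesssim\sum_{t=1}^{n+1}\big(\Delta^2+\mathbb E_\omega(u_t-\tilde u_t)^2\big).$$

With the weight $w$ from the proof of Lemma 3.2, let $D_t=|\int_{u_t}^{\tilde u_t}w|$. Then $D_t\ge|u_t-\tilde u_t|$. The triangle inequality, a substitution and (13) give
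$$D_t\le\Big|\int_{u_{t+1}}^{\tilde u_{t+1}}\Gamma^0_{Y_t}\,w\Big|+C^{1+Y_t}\Delta\,\big(u_{t+1}(1-u_{t+1})\big)^{-\alpha}.$$
Given $\mathcal B_{t+1}$, the count $Y_t$ has law $q^\omega_\cdot(u_{t+1})$. By Minkowski's inequality and (10), the first term has conditional $L_2$ norm at most $\rho D_{t+1}$. The second term has $L_2$ norm $O(\Delta)$, because $u_{t+1}$ is uniform and $2\alpha<1$.

Thus $\|D_t\|_{L_2}\le\rho\|D_{t+1}\|_{L_2}+C\Delta$. Since $D_{n+1}=0$, we get $\|D_t\|_{L_2}\lesssim\Delta$, which proves the first assertion.

For $s\in G_0^0(V)$, we have $\ell_\omega(s)=\ell_0(s)$. By (13),
$$m_0^\omega(\ell_0(s))=\ell_\omega\big((G_0^\omega)^{-1}(s)\big)=\ell_\omega\big((G_0^0)^{-1}(s)\big)+O(\Delta).$$
Since $\ell_\omega-\ell_{\omega'}$ is supported in $V$, a change of variables proves the second assertion. ∎
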